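# A Critical Radius for the Robustness of Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the radii $r$ at which a well-trained Variational Autoencoder (VAE) is $r$-robust to adversarial attack. Earlier theory gives sufficient conditions for robustness through Jacobians and Lipschitz constants, but does not say what is compatible with a good evidence lower bound (ELBO). We show that, for regular data in high dimension $d$, every nearly optimal VAE of any architecture has a sharp threshold at
$$r_{\rm crit}(x)^2=2v_*(x)-v(x).$$
Here $v$ is the variance of the VAE's own reconstructions and $v_*$ is that of the exact ELBO optimum. Below this radius, a VAE within $\Delta$ nats of optimal has robustness margin $O((1+\Delta)/\sqrt d)$, and the attack leaves the data distribution unchanged. This rate is tight up to a logarithmic factor. Above the radius, the margin is $\Omega(\sqrt d)$ whenever inference is accurate, even for discontinuous encoders. In particular, encoder stochasticity improves the critical radius by a factor of up to $\sqrt2$, and no more.

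## 1 Introduction

Small changes to the input of a Variational Autoencoder (VAE) (Kingma and Welling, 2014; Rezende et al., 2014) can cause large changes in its reconstruction (Tabacof et al., 2016; Kos et al., 2018). Experiments suggest that noisy encoders and stronger regularization make such attacks harder (Willetts et al., 2021).

Camuto et al. (2021) formalized these observations through *$r$-robustness*: an attacked reconstruction should, more often than not, stay within distance $r$ of the clean one. The largest perturbation that is always tolerated is the *margin*. They bounded the margin from below, to first order, using the encoder's variance and Jacobian. They also showed that the optimal $\beta$-VAE encoder is a tempered posterior, and argued from this that the training objective promotes robustness.

These results leave the link between the objective and the margin unproved. Does a good ELBO guarantee any robustness? Does it rule some out? At the same ELBO, how much more robust can a stochastic encoder be than a deterministic one?

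We answer these questions for high-dimensional data satisfying a regularity condition. The answers come from one geometric picture. Let $m(x)$ and $v_*(x)$ be the mean and variance of the reconstruction of $x$ under the optimal VAE. We prove three facts about any nearly optimal VAE.

1. Its reconstructions of $x$ lie near the sphere of radius $\sqrt{v_*(x)}$ about $m(x)$.
2. A tiny attack moves the reconstruction to a direction on this sphere that is orthogonal to the original one.
3. If inference is accurate, no attack of size $o(\sqrt d)$ can do more damage than this.

Pythagoras' theorem then gives a critical radius, across which the margin jumps by a factor as large as $d$. The radius depends on the architecture only through the variance of its reconstructions.

In summary, our contributions are an exact threshold for $r$-robustness, an attack that cannot be detected from the input, a matching certificate that needs no smoothness of the networks, and a construction showing that the attack size is nearly optimal. To our knowledge these are the first matching upper and lower bounds on the $r$-robustness of general VAEs.

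## 2 Background

### 2.1 Variational Autoencoders

The data $X\in\mathbb R^d$ has a positive density $\rho$ with finite second moment, and $|\cdot|$ is the Euclidean norm. A VAE consists of a prior $p$ on a standard Borel space, an encoder kernel $q_x(dz)$ and a measurable decoder $g$. This includes Gaussian, hierarchical and vector-quantized models. Any preprocessing of the input can be absorbed into the encoder.

The loss of a latent distribution $q$ at the input $x$ is
$$\mathcal L(x,q)=\frac1{2\beta}\,\mathbb E_{z\sim q}|x-g(z)|^2+\mathrm{KL}(q\,\|\,p).$$
Up to a constant, this is the negative ELBO for a Gaussian likelihood of variance $\beta$. It is also a rescaling of the $\beta$-VAE objective with unit variance (Higgins et al., 2017). The *excess loss* of a VAE is
$$\Delta=\mathbb E\,\mathcal L(X,q_X)-\mathcal L_*,$$
where $\mathcal L_*$ is the least expected loss over all VAEs.

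The *amortization gap* at $x$ is $\mathcal L(x,q_x)-\inf_{q\in\mathcal Q}\mathcal L(x,q)$ (Cremer et al., 2018). The variational family $\mathcal Q$ can be any set containing every $q_x$.

We write $Y_x=g(z)$, with $z\sim q_x$, for the random reconstruction of $x$. Its mean and variance are
$$\bar y(x)=\mathbb EY_x,\qquad v(x)=\mathbb E|Y_x-\bar y(x)|^2.$$

### 2.2 Optimal VAEs

Minimizing the loss is a rate–distortion problem (Alemi et al., 2018). Let $\nu$ be the law of $g(z)$ under the prior, and put
$$Z_\nu(x)=\int e^{-|x-y|^2/2\beta}\,\nu(dy).$$
The best encoder is the tempered posterior (Camuto et al., 2021, Theorem 2), whose loss is $-\log Z_\nu(x)$. Some $\nu_*$ minimizes $-\mathbb E\log Z_\nu(X)$ (Appendix A). Writing $Z_*=Z_{\nu_*}$, the *optimal VAE* reconstructs $x$ by sampling from
$$q^*_x(dy)=Z_*(x)^{-1}e^{-|x-y|^2/2\beta}\,\nu_*(dy).$$
We denote its mean by $m(x)$ and its variance by $v_*(x)$. Both depend only on $\rho$ and $\beta$.

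A nearly optimal VAE can look very different from this one. For example, it can be deterministic. Theis and Agustsson (2021) ask when stochastic encoders have any advantage in compression.

### 2.3 Attacks and Certificates

Barrett et al. (2022) certify VAEs by constraining the Lipschitz constants of both networks, and observe empirically that this costs reconstruction quality. Kuzina et al. (2022) defend VAEs by refining inference with MCMC, with a guarantee for asymptotically small attacks.

The closest impossibility result is due to Ohayon et al. (2024). They show that a deterministic image restorer whose input–output law approaches that of a posterior sampler must have a diverging Lipschitz constant. They also observe that small perturbations then explore the posterior, which is the intuition behind our attack. We obtain this behaviour from the training objective alone, for stochastic encoders too, at most inputs, and with a matching certificate.

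In information theory, good source codes are known to imitate the optimal channel in their low-order statistics (Weissman and Ordentlich, 2005). Stability of lossless codes is studied by Montanari and Mossel (2008) and by Wen and Gohari (2026).

## 3 Robustness of Nearly Optimal VAEs

### 3.1 A Robustness Margin for General Encoders

**Definition 3.1.** Given an input $x$ and a reference reconstruction $c$, the *margin* $R^r(x)$ is the supremum of all $\varepsilon\ge0$ such that
$$\mathbb P\big(|Y_{x+\delta}-c|\le r\big)>\tfrac12\qquad\text{whenever }|\delta|<\varepsilon.$$

The perturbation acts on the whole encoder, including its variance. By default we take $c=\bar y(x)$. If $c$ is instead an independent sample $Y_x$, we obtain the *two-sample margin* used by Barrett et al. (2022).

For Gaussian encoders with mean $\mu(x)$, Camuto et al. (2021) take $c=g(\mu(x))$. This equals $\bar y(x)$ if the decoder is affine or the encoder is deterministic. We return to the general case after Theorem 3.

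### 3.2 Regular Data

We work with the population distribution of the data, and need it to be regular at the scale $\beta$. Let $J(\rho)=\mathbb E|\nabla\log\rho(X)|^2$ be its Fisher information.

**Definition 3.2.** For $K\ge1$, the data is *$K$-regular* if at least one of the following holds.

- **(A)** $\rho=\rho_0*\mathcal N(0,\beta I)$ for some distribution $\rho_0$, and $J(\rho)-J(\rho*\mathcal N(0,tI))\le Ktd/\beta^2$ for all $t>0$.
- **(B)** $\log\rho$ is $C^2$, its Hessian has operator norm at most $K/\beta$, and $m$ is $K$-Lipschitz.

Neither condition restricts the VAE under study. Condition (A) concerns data that some decoder could have generated. It allows any number of modes and any manifold, and it holds at most noise levels. Condition (B) allows $\beta$ to exceed the noise level of the data.

**Proposition 1.** *Let $\rho_1$ be any distribution with finite second moment. Then $\rho_1*\mathcal N(0,\sigma^2I)$ satisfies (A) for all $\sigma^2\ge\beta$ outside a set of Lebesgue measure at most $\beta/K$. Also, a Gaussian with covariance eigenvalues $\lambda_i>0$ satisfies (B) for every $\beta$, with $K=\max(1,\beta/\min_i\lambda_i)$.*

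The proof is given in Appendix A.

### 3.3 Characterizing the Margin

Define the *critical radius*
$$r_{\rm crit}(x)=\sqrt{\big(2v_*(x)-v(x)\big)_+}\,.$$
The natural unit of length is $\sqrt{\beta d}$, the size of the likelihood noise.

**Theorem 1.** *For every $K\ge1$ and $\eta,\alpha\in(0,1)$ there is a constant $C=C(K,\eta,\alpha)$ with the following property. Consider $K$-regular data in any dimension $d$, and any VAE with $1+\Delta\le d/C$. Then, for all inputs $x$ outside a set of probability at most $\alpha$:*

1. *If $r\le r_{\rm crit}(x)-\eta\sqrt{\beta d}$, then*
$$R^r(x)\le C(1+\Delta)\sqrt{\beta/d}.$$
2. *If $r\ge r_{\rm crit}(x)+\eta\sqrt{\beta d}$, and the amortization gap is at most $d/C$ at every input, then*
$$R^r(x)\ge\sqrt{\beta d}\,/\,C.$$
3. *The variance satisfies $v(x)\le v_*(x)+\eta\beta d$.*

*Parts 1 and 2 also hold for the two-sample margin, with $\sqrt{2v_*(x)}$ in place of $r_{\rm crit}(x)$.*

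The proof is given in Appendix E. Part 2 needs some condition on inference, since an encoder can be redefined on a dense null set without changing $\Delta$. Any encoder that optimizes the ELBO over its variational family at test time meets the condition.

Theorem 1 follows from two results that identify the damage an attack can do. For a reference $c$, put
$$D_c=\sqrt{v_*(X)+|c-m(X)|^2}.$$
This is the distance from $c$ to a point of the sphere lying in a direction orthogonal to $c-m(X)$.

#### 3.3.1 An undetectable attack

Our attack first moves the input slightly *away* from its reconstruction, forming $W=X+s(X-Y_X)$. It then draws a new input from the conditional law of $X$ given $W$, and repeats these two steps a bounded number of times.

The first step removes about $s\,\mathbb Ev_*/\beta$ nats of information about the reconstruction. Once this is much larger than $\Delta$, the best remaining guess of the reconstruction is $m(X)$.

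**Theorem 2.** *Let the data be $K$-regular, let $\theta\in(0,1]$, and consider a VAE with $1+\Delta\le\theta^{23}d$. There is a randomized attack $X\mapsto X'$ such that $X'$ has distribution exactly $\rho$ and*
$$\big(\mathbb E|X'-X|^2\big)^{1/2}\le C\theta^{-3}(1+\Delta)\sqrt{\beta/d}.$$
*For every reference $c$ that is conditionally independent of $(X',Y_{X'})$ given $X$,*
$$\mathbb E\,\big|\,|Y_{X'}-c|-D_c\,\big|\le C\theta\sqrt{\beta d}.$$
*The constant $C$ depends only on $K$.*

The proof is given in Appendix C. Any detector that sees only the input flags attacked and clean inputs at the same rate.

#### 3.3.2 A certificate from the ELBO

An attack followed by an encoder is itself an encoder. If inference is accurate, this composite is still nearly optimal, so its outputs lie near the same sphere. We show that two nearly optimal encoders cannot point in opposing directions on that sphere.

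**Theorem 3.** *Let the data be $K$-regular and let $a\ge0$. Let $\delta(x)$ be a measurable attack with $|\delta(x)|\le\varepsilon$ such that, at $x'=x+\delta(x)$,*
$$\mathcal L(x',q_{x'})\le\mathcal L(x',q_x)+a.\tag{1}$$
*Suppose that $\gamma=(1+\Delta+a)/d+\varepsilon/\sqrt{\beta d}\le1$. If $c$ is $\bar y(X)$ or an independent sample $Y_X$, then*
$$\mathbb E\big(|Y_{X+\delta(X)}-c|-D_c\big)_+\le C\gamma^{1/20}\sqrt{\beta d},$$
*where $C$ depends only on $K$.*

The proof is given in Appendix D. Condition (1) holds whenever the amortization gap at $x'$ is at most $a$. So a small attack that does appreciably more damage than $D_c$ must create an amortization gap of order $d$. This supports the hypothesis of Kuzina et al. (2022) that attacks work by causing inference to fail. Theorem 2 marks the limit of that hypothesis: damage $D_c$ survives even exact inference.

Theorem 2 allows any reference. For $c=g(\mu(x))$, part 1 of Theorem 1 therefore holds with $D_c\ge\sqrt{v_*(x)}$ in place of $r_{\rm crit}$. By the triangle inequality, part 2 holds with $r_{\rm crit}(x)+|g(\mu(x))-\bar y(x)|$.

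## 4 Tightness of the Margin Bound

Below the critical radius, Theorem 1 allows a margin proportional to the excess loss. We now show that nearly this much can be achieved.

**Theorem 4.** *Suppose $X$ consists of independent blocks of dimension at most $b$, with optimal losses $\mathcal L_1,\dots,\mathcal L_n$. For all $\eta,\alpha\in(0,1)$ there is a VAE with a deterministic encoder such that*
$$\Delta\le3\sum_{i=1}^n\big(2+\log(2+\mathcal L_i)\big)$$
*and, for $r=\eta\sqrt{\beta d}$ and all $x$ outside a set of probability at most $\alpha$,*
$$R^r(x)\ge\frac{\alpha\eta^3\sqrt{\beta d}}{Cb}.$$
*The constant $C$ is universal.*

The proof is given in Appendix F.

Suppose the coordinates of $X$ are i.i.d. with a fixed regular law and $\mathbb Ev_*>0$, and let $r$ be a fixed fraction of $\sqrt{\mathbb Ev_*}$. Blocks of size $b$ give excess loss $O((d/b)\log b)$. For a budget $C\log d\le\Delta\le d/C$, choose $b$ of order $(d/\Delta)\log(d/\Delta)$. Theorems 1 and 4 then show that the best margin attainable at most inputs satisfies
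$$\frac{\Delta}{\log(d/\Delta)}\sqrt{\frac\beta d}\;\lesssim\;R^r\;\lesssim\;\Delta\sqrt{\frac\beta d}.$$
We do not know whether the logarithm is necessary.

## 5 Robustness of Disentangled VAEs

We now apply Theorem 1 to the two mechanisms studied by Camuto et al. (2021): encoder noise and the weight $\beta$.

**Stochasticity gains a factor of up to $\sqrt2$.** Each unit of reconstruction variance removes one unit from $r_{\rm crit}^2$. By part 3 of Theorem 1, the variance cannot appreciably exceed $v_*$. The critical radius therefore ranges from $\sqrt{2v_*}$, for deterministic encoders, down to $\sqrt{v_*}$, for the optimal VAE. The optimal VAE thus has asymptotically the smallest critical radius of all nearly optimal ones.

The deterministic extreme also occurs. Theorem 4 with one block gives a deterministic encoder with $\Delta=O(\log(2+\mathcal L_*))$. Choosing the best code at each input does not increase $\Delta$, and it removes the amortization gap within the family of point masses. Under the two-sample criterion the advantage of stochasticity disappears, as all nearly optimal VAEs share one threshold.

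**Robustness is not monotone in $\beta$.** Under (A), the optimal variance can be read off the score of the data (Appendix B):
$$\mathbb E\,\big|v_*(X)-\beta d+\beta^2|\nabla\log\rho(X)|^2\big|\le\beta\sqrt{2d}.\tag{2}$$
For Gaussian data and any $\beta$, we have $v_*=\beta\sum_i(1-\beta/\lambda_i)_+$ (Appendix A).

For example, take $\rho=\mathcal N(0,I)$ and $r^2=d/5$, and consider VAEs with $\Delta=o(d)$ and accurate inference.

- At $\beta=0.1$ we have $2v_*=0.18d<r^2$, so all of them have margin $\Omega(\sqrt d)$ at most inputs.
- At $\beta=0.5$ we have $v_*=0.25d>r^2$, so none of them does.
- At $\beta=0.9$ we have $2v_*=0.18d$ again, and the large margin returns.

## 6 Conclusion

We have shown that a nearly optimal ELBO fixes the radii at which a VAE can be robust. Below the critical radius, a larger margin can only be obtained by giving up ELBO. Above it, accurate inference suffices.

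Our results have limitations. The threshold is located to within $o(\sqrt{\beta d})$, so it is most informative when $v_*$ is a constant fraction of $\beta d$. The excess loss is measured against the best of all VAEs, and our constants are far from practical. Finally, we prove that the attack exists, but not that it can be computed efficiently.

## References

Alemi, A., Poole, B., Fischer, I., Dillon, J., Saurous, R. and Murphy, K. (2018). Fixing a broken ELBO. *ICML*.

Ball, K. (1992). Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.* 2.

Barrett, B., Camuto, A., Willetts, M. and Rainforth, T. (2022). Certifiably robust variational autoencoders. *AISTATS*.

Camuto, A., Willetts, M., Roberts, S., Holmes, C. and Rainforth, T. (2021). Towards a theoretical understanding of the robustness of variational autoencoders. *AISTATS*.

Cremer, C., Li, X. and Duvenaud, D. (2018). Inference suboptimality in variational autoencoders. *ICML*.

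Csiszár, I. (1974). On an extremum problem of information theory. *Studia Sci. Math. Hungar.* 9.

Higgins, I. et al. (2017). β-VAE: Learning basic visual concepts with a constrained variational framework. *ICLR*.

Kechris, A. (1995). *Classical Descriptive Set Theory*. Springer.

Kingma, D. and Welling, M. (2014). Auto-encoding variational Bayes. *ICLR*.

Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* 104.

Kos, J., Fischer, I. and Song, D. (2018). Adversarial examples for generative models. *IEEE Security and Privacy Workshops*.

Kuzina, A., Welling, M. and Tomczak, J. (2022). Alleviating adversarial attacks on variational autoencoders with MCMC. *NeurIPS*.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory* 64.

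Montanari, A. and Mossel, E. (2008). Smooth compression, Gallager bound and nonlinear sparse-graph codes. *ISIT*.

Ohayon, G., Michaeli, T. and Elad, M. (2024). The perception-robustness tradeoff in deterministic image restoration. *ICML*.

Ozarow, L. (1980). On a source-coding problem with two channels and three receivers. *Bell Syst. Tech. J.* 59.

Rezende, D., Mohamed, S. and Wierstra, D. (2014). Stochastic backpropagation and approximate inference in deep generative models. *ICML*.

Tabacof, P., Tavares, J. and Valle, E. (2016). Adversarial images for variational autoencoders. arXiv:1612.00155.

Theis, L. and Agustsson, E. (2021). On the advantages of stochastic encoders. arXiv:2102.09270.

Weissman, T. and Ordentlich, E. (2005). The empirical distribution of rate-constrained source codes. *IEEE Trans. Inf. Theory* 51.

Wen, Z. and Gohari, A. (2026). Stable source coding. arXiv:2601.16680.

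Willetts, M., Camuto, A., Rainforth, T., Roberts, S. and Holmes, C. (2021). Improving VAEs' robustness to adversarial attack. *ICLR*.

---

# Appendix

Throughout, we rescale lengths so that $\beta=1$. Unless stated otherwise, $C$ depends only on $K$ and may change between lines. For a random vector, $\|A\|=(\mathbb E|A|^2)^{1/2}$. We write $a_-=\max(-a,0)$, $S=-\nabla\log\rho$, and $Y_*$ for a sample from $q^*_X$. Functions written without an argument are evaluated at $X$.

## A The Optimal VAE

**Existence and optimality conditions.** These facts are classical (Csiszár, 1974), and we recall the argument. A minimizing sequence of measures $\nu$ has a vaguely convergent subsequence, along which $Z_\nu$ converges pointwise. Since $-\log Z_\nu\ge0$, Fatou's lemma shows that the limit $\nu_*$ is a minimizer. It has mass one, since otherwise normalizing would improve it. The function $Z_*$ is unique by strict concavity of the logarithm.

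Define
$$\kappa_y(x)=\rho(x)\,e^{-|x-y|^2/2}/Z_*(x).$$
Differentiating the loss along $(1-t)\nu_*+t\delta_y$ at $t=0$, by monotone convergence, gives
$$\int\kappa_y(x)\,dx\le1\quad\text{for all }y.\tag{3}$$
Conversely, any measure satisfying (3) is optimal, because $\mathbb E\log(Z_\nu/Z_*)\le\log\mathbb E(Z_\nu/Z_*)\le0$ for every $\nu$. Averaging (3) over a standard Gaussian shift of $y$ gives
$$\int e^{|x-y|^2/4}\kappa_y(x)\,dx\le2^{d/2}.\tag{4}$$
Differentiating $Z_*$ gives $m(x)=x+\nabla\log Z_*(x)$ and $\nabla m=\mathrm{Cov}(q_x^*)$. In particular $\operatorname{div}m=v_*$.

**Good pairs.** For random vectors $(X,Y)$ with $X\sim\rho$, define
$$G(X,Y)=I(X;Y)+\tfrac12\mathbb E|X-Y|^2-\mathcal L_*.$$
We call the pair *$\gamma$-good* if $1+G(X,Y)\le\gamma d$. A VAE has $G(X,Y_X)\le\Delta$, because $I(X;Y_X)\le\mathbb E\,\mathrm{KL}(q_X\|p)$.

The quantity $G$ is the KL divergence of the law of $(X,Y)$ from the measure $Q(dx,dy)=\kappa_y(x)\,dx\,P_Y(dy)$. The Donsker–Varadhan inequality therefore gives, for integrable $\xi$,
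$$\mathbb E\,\xi(X,Y)\le G(X,Y)+\log\int e^\xi\,dQ.\tag{5}$$
By (3) we get $G\ge0$, and hence $G(X,Y_*)=0$. By (4),
$$\mathbb E|X-Y|^2\le2d+4G(X,Y),\qquad\mathbb E|X-m|^2+\mathbb Ev_*\le2d.\tag{6}$$
If also $X'\sim\rho$, then
$$G(X',Y)-G(X,Y)=I(X';Y)-I(X;Y)-\mathbb E\langle X'-X,Y\rangle.\tag{7}$$

**Consequences of regularity.** Under (A), the measure $\rho_0$ satisfies (3). So $\nu_*=\rho_0$, $\kappa_y$ is the density of $\mathcal N(y,I)$, and $S=X-m=\mathbb E[X-Y_*\mid X]$.

Integration by parts with a cutoff gives $\mathbb E\langle S,F\rangle=\mathbb E\operatorname{div}F$ whenever $F$ is $C^1$, $F\in L^2(\rho)$ and $\operatorname{div}F\in L^1(\rho)$. Under (B) this applies to $F=S$. Under either condition we conclude that $\log\rho(X)$ is integrable and
$$\nabla^2\log\rho\succeq-KI,\qquad\mathbb E|S|^2\le Kd,\qquad\mathbb E\langle S,X-m\rangle=d-\mathbb Ev_*.\tag{8}$$

*Proof of Proposition 1.* The function $j(u)=J(\rho_1*\mathcal N(0,uI))$ is continuous and nonincreasing on $[1,\infty)$, with values in $[0,d]$. By Riesz's rising sun lemma, the set of $u$ such that $j(u)-j(u+t)>Kdt$ for some $t>0$ has measure at most $j(1)/(Kd)\le1/K$.

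For Gaussian data, work in the eigenbasis of the covariance. A coordinatewise computation shows that the Gaussian with the same mean and variances $(\lambda_i-1)_+$ satisfies (3). Hence $\nabla m$ is diagonal with entries $(1-1/\lambda_i)_+$. This gives (B) and the formula for $v_*$ in Section 5. ∎

## B The Geometry of Nearly Optimal Reconstructions

In this appendix the data is $K$-regular, and $U=Y-m(X)$. The first lemma places reconstructions on a sphere.

**Lemma 1.** *If $(X,Y)$ is $\gamma$-good, then*
$$\mathbb E|\langle S,U\rangle|+\mathbb E\big||U|^2-v_*\big|\le C(\gamma^{1/4}+\gamma)d.$$

*Proof.* For $\gamma>1$ this follows from (6) and (8). So let $\gamma\le1$, in which case $\|U\|^2\le Cd$.

*Case (A).* Put $N=X-Y$. Under $Q$, the vector $N$ is standard Gaussian and independent of $Y$. For $0<\lambda\le1/4$, the $Q$-mean of $\exp(\lambda||N|^2-d|)$ is at most $2e^{2\lambda^2d}$. Taking $\lambda=\sqrt\gamma/4$ in (5) gives
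$$\mathbb E\big||N|^2-d\big|\le5\sqrt\gamma\,d.\tag{9}$$

Let $\xi$ be an independent standard Gaussian, and put
$$t=\sqrt\gamma,\qquad X_t=X+\sqrt t\,\xi,\qquad F=\mathbb E[S(X)\mid X_t].$$
Then $F$ is the negative score of $\rho*\mathcal N(0,tI)$ evaluated at $X_t$. Hence $\|F\|^2\le d$, and $\|S-F\|^2\le Ktd$ by (A).

Adjoining $\xi$ to both measures does not change the divergence in (5). Under $Q$, the vector $N-\xi/\sqrt t$ is Gaussian with covariance at most $(2/t)I$. It is uncorrelated with $N+\sqrt t\,\xi$, and so it is independent of $X_t$. Thus
$$\exp\big(\lambda|\langle F,N-\xi/\sqrt t\rangle|-\lambda^2|F|^2/t\big)$$
has $Q$-mean at most $2$. Taking $\lambda=\sqrt{\gamma t}$ in (5) gives
$$\mathbb E|\langle F,N-\xi/\sqrt t\rangle|\le2\gamma^{1/4}d.$$

The same bound holds for $N_*=X-Y_*$, where $Y_*$ is drawn independently given $X$. Subtracting gives $\mathbb E|\langle F,Y-Y_*\rangle|\le4\gamma^{1/4}d$. By Jensen's inequality we may replace $Y_*$ by $m$. Replacing $F$ by $S$ then costs at most $\|S-F\|\|U\|\le C\gamma^{1/4}d$. This bounds $\mathbb E|\langle S,U\rangle|$.

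Finally, $N=S-U$, so
$$|U|^2=|N|^2-|S|^2+2\langle S,U\rangle,\qquad v_*=\mathbb E\big[|N_*|^2\mid X\big]-|S|^2.$$
Since $\mathbb E||N_*|^2-d|\le\sqrt{2d}$, the second identity proves (2). Combining both identities with (9) and $\gamma d\ge1$ finishes this case.

*Case (B).* Let $F(x,y)$ be either $S(x)$ or $y-m(x)$. Both are $K$-Lipschitz in $x$ and have symmetric Jacobians. Since $\nabla\log\kappa_y=U-S$, we define
$$\mathcal AF=\operatorname{div}_xF+\langle U-S,F\rangle.$$
For $s=\sqrt\gamma/(4K)$, the maps $T_\pm(x)=x\pm sF(x,y)$ are diffeomorphisms. We have $\nabla^2\log\kappa_y\succeq-2KI$, and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. Therefore
$$\kappa_y(T_\pm x)\det\nabla T_\pm(x)\ge\kappa_y(x)\exp\big(\pm s\mathcal AF-Ks^2|F|^2-K^2s^2d\big).$$
By (3), the left side integrates to at most one. Adding the two signs and applying (5) gives
$$\mathbb E|\mathcal AF|\le\gamma d/s+Csd\le C\sqrt\gamma\,d.$$
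The same argument with $\rho$ in place of $\kappa_y$ gives $\mathbb E|\operatorname{div}S-|S|^2|\le C\sqrt\gamma\,d$. The lemma now follows from
$$\mathcal AS=\big(\operatorname{div}S-|S|^2\big)+\langle S,U\rangle,\qquad\mathcal AU=\big(|U|^2-v_*\big)-\langle S,U\rangle.\qquad∎$$

The next lemma is the main step. It says that moving the input away from its reconstruction hides where on the sphere that reconstruction lies.

**Lemma 2.** *Let $(X,Y)$ be $\gamma$-good and let $\gamma\le s\le1$. Put $W=X+s(X-Y)$. For any $\{0,1\}$-valued random variable $B$, the vector $\hat Y=\mathbb E[Y\mid W,B]$ satisfies*
$$\|\hat Y-m(X)\|^2\le C(\gamma/s+s^{1/4})d.$$

*Proof.* Given $Y$, the map $X\mapsto W$ is a dilation. So the differential entropies satisfy
$$h(W\mid Y)=h(X\mid Y)+d\log(1+s).$$
Write $X-Y=(X-m)-U$. By (6), (8) and Lemma 1,
$$\begin{aligned}h(W)\le-\mathbb E\log\rho(W)&\le h(X)+s\,\mathbb E\langle S,X-Y\rangle+Cs^2d\\&\le h(X)+s(d-\mathbb Ev_*)+Cs^{5/4}d.\end{aligned}$$
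Subtracting, and allowing $\log2$ for the bit $B$, we obtain
$$I(W,B;Y)\le I(X;Y)+\log2-s\,\mathbb Ev_*+Cs^{5/4}d.\tag{10}$$

Using fresh randomness, draw $(\tilde X,\tilde Y)$ from the conditional law of $(X,Y)$ given $(W,B)$. Then $\tilde X\sim\rho$. Both pairs produce the same $W$, so
$$\tilde X-X=\frac s{1+s}(\tilde Y-Y).\tag{11}$$
Put $M=\|Y-\hat Y\|^2$, and note that $M\le\|Y-W\|^2\le Cd$. By (11),
$$-\mathbb E\langle\tilde X-X,Y\rangle=\frac{sM}{1+s}\le sM.$$
Also $I(\tilde X;Y)\le I(W,B;Y)$ by data processing. Inserting these facts and (10) into (7) gives
$$0\le G(\tilde X,Y)\le\gamma d+s(M-\mathbb Ev_*)+Cs^{5/4}d.$$

This has two consequences. The first is
$$M\ge\mathbb Ev_*-C(\gamma/s+s^{1/4})d.$$
The second is that $(\tilde X,Y)$ is $Cs$-good, so Lemma 1 gives
$$\|Y-m(\tilde X)\|^2\le\mathbb Ev_*+Cs^{1/4}d.$$
Given $(W,B)$, the vector $\tilde X$ is independent of $Y$ and has the same law as $X$. Therefore
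$$\|Y-m(\tilde X)\|^2=M+\|\hat Y-m(X)\|^2.$$
The last three displays prove the lemma. ∎

The last lemma rules out opposing directions. For Gaussian data, its averaged form is closely related to Ozarow's (1980) converse for multiple descriptions.

**Lemma 3.** *Let $(X,Y)$ and $(X,Y')$ be $\gamma$-good, with $Y$ and $Y'$ conditionally independent given $X$. Put $U'=Y'-m(X)$. Then*
$$\mathbb E\langle U,U'\rangle_-\le C(\gamma^{1/10}+\gamma)d.$$

*Proof.* For $\gamma>1$, use (6). Otherwise let $s=\gamma^{4/5}$ and $B=\mathbf 1\{\langle U,U'\rangle<0\}$. Apply Lemma 2 and its resampling construction to the pair $(X,Y')$. This gives $W$, $\tilde X$ and $\hat Y'=\mathbb E[Y'\mid W,B]$, with
$$\|\hat Y'-m(X)\|\le C\gamma^{1/10}\sqrt d.\tag{12}$$

Let $X^\circ=X+B(\tilde X-X)$. Since $(\tilde X,B)$ and $(X,B)$ have the same law, $X^\circ\sim\rho$. Moreover $X^\circ$ is a function of $(X,Y',B)$ and fresh randomness. By conditional independence,
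$$I(X^\circ;Y)\le I(X,Y';Y)+\log2=I(X;Y)+\log2.$$
Now (7) and $G(X^\circ,Y)\ge0$ give $\mathbb E\langle X^\circ-X,Y\rangle\le\gamma d$. By (11), and because $\mathbb E[B\langle Y'-\hat Y',\hat Y'\rangle]=0$, this implies
$$-\mathbb E\big[B\langle Y'-\hat Y',Y-\hat Y'\rangle\big]\le2\gamma d/s=2\gamma^{1/5}d.$$
By (6) and (12), replacing $\hat Y'$ by $m(X)$ changes the left side by at most $C\gamma^{1/10}d$. The left side then equals $\mathbb E\langle U,U'\rangle_-$. ∎

## C The Undetectable Attack

*Proof of Theorem 2.* Put
$$\gamma=(1+\Delta)/d\le\theta^{23},\qquad s=\gamma/\theta^2,\qquad n=\lceil\theta^{-2}\rceil.$$
Let $Y=Y_X$ and $U=Y-m(X)$, and construct $W$ and $\tilde X$ as in Lemma 2 with $B=0$. Since $\mathbb E[U\mid W]=\mathbb E[\hat Y-m(X)\mid W]$, that lemma gives
$$\|\mathbb E[U\mid W]\|\le C\theta\sqrt d.\tag{13}$$

Let $P$ be the Markov operator of the step $X\mapsto\tilde X$, acting on $L^2(\rho;\mathbb R^d)$ with inner product $(\cdot,\cdot)$. It preserves $\rho$, and
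$$(F,PF')=\mathbb E\big\langle\mathbb E[F\mid W],\mathbb E[F'\mid W]\big\rangle.$$
So $P$ is self-adjoint with spectrum in $[0,1]$. The attack $X'$ is the result of $n$ steps of this chain started at $X$. Thus $X'\sim\rho$.

**Step 1: the attack is small.** We use the Markov type inequality for Hilbert space (Ball, 1992). As $1-\lambda^n\le n(1-\lambda)$ on $[0,1]$, the identity map $\iota$ satisfies
$$\|X'-X\|^2=2(\iota,(I-P^n)\iota)\le2n(\iota,(I-P)\iota)=n\|\tilde X-X\|^2.$$
By (11) the right side is at most $Cns^2d$. Hence $\|X'-X\|\le C\gamma\theta^{-3}\sqrt d$, which is the first claim.

**Step 2: the attack erases the mean direction.** The argument is in the style of Kipnis and Varadhan (1986). Let $V=\bar y-m$, so that $V(X)=\mathbb E[U\mid X]$. For any $F$, split $F(X)$ into $\mathbb E[F\mid W]$ and a remainder, whose squared norm is $(F,(I-P)F)$. By (13),
$$(F,V)=\mathbb E\langle F(X),U\rangle\le C\theta\sqrt d\,\|F\|+C\sqrt d\,(F,(I-P)F)^{1/2}.$$
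Take $F=P^nV$ and write $u=(V,P^nV)$. By the spectral theorem and the bound $\lambda^n(1-\lambda)\le1/n$, we have $\|F\|^2\le u$ and $(F,(I-P)F)\le u/n$. So $u\le C\theta\sqrt{du}$, and
$$\|P^nV\|^2\le u\le C\theta^2d.\tag{14}$$

**Step 3: attacked reconstructions remain good.** Let $Y'=Y_{X'}$. Data processing gives $I(X;Y')\le I(X';Y')$, and so
$$G(X,Y')\le G(X',Y')+\|X'-X\|\,\|X'-Y'\|+\tfrac12\|X'-X\|^2.$$
By Step 1 and (6), the pair $(X,Y')$ is $C\theta^{20}$-good.

The same holds with $Y'_*\sim q^*_{X'}$ in place of $Y'$. Since
$$\|Y'_*-m(X)\|^2=\mathbb Ev_*+\|m(X')-m(X)\|^2,$$
Lemma 1 gives $\|m(X')-m(X)\|^2\le C\theta^5d$.

Put $U'=Y'-m(X)$. Then $\mathbb E[U'\mid X]=P^nV+\mathbb E[m(X')-m(X)\mid X]$. By (14) and Lemma 1,
$$\|\mathbb E[U'\mid X]\|^2\le C\theta^2d,\qquad\mathbb E\big||U'|^2-v_*\big|\le C\theta^5d.\tag{15}$$

**Step 4: orthogonality.** Let $U''$ be a copy of $U'$, with $U'$, $U''$ and $c$ conditionally independent given $X$. By (15), $\mathbb E\langle U',U''\rangle\le C\theta^2d$. By Lemma 3, $\mathbb E\langle U',U''\rangle_-\le C\theta^2d$. Together these give
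$$\mathbb E|\langle U',U''\rangle|\le C\theta^2d.$$

Let $w=c-m(X)$ and $e=w/|w|$, with $e=0$ if $w=0$. Let $\sigma'$ and $\sigma''$ be the signs of $\langle U',e\rangle$ and $\langle U'',e\rangle$. Then
$$\mathbb E\big[|\langle U',e\rangle|\;\big|\;X,c\big]^2\le\big|\mathbb E[\sigma'U'\mid X,c]\big|^2=\mathbb E\big[\sigma'\sigma''\langle U',U''\rangle\;\big|\;X,c\big].$$
Hence $\mathbb E|\langle U',e\rangle|\le C\theta\sqrt d$.

Finally, comparing both $|U'-w|$ and $D_c$ with $(|U'|^2+|w|^2)^{1/2}$ gives
$$\big||U'-w|-D_c\big|\le2|\langle U',e\rangle|+\big||U'|^2-v_*\big|^{1/2}.$$
As $U'-w=Y'-c$, taking expectations and using (15) proves the second claim. ∎

## D The Certificate

*Proof of Theorem 3.* Consider the VAE with the same prior and decoder, and with encoder $x\mapsto q_{x+\delta(x)}$. Call its excess loss $\Delta'$. It is finite, by (1) and two uses of the inequality $\mathcal L(x_1,q)\le2\mathcal L(x_2,q)+|x_1-x_2|^2$.

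For any $q$ of finite loss,
$$\mathcal L(x+\delta,q)=\mathcal L(x,q)+\langle\delta,x-\mathbb E_qg\rangle+\tfrac12|\delta|^2.$$
Applying this to both sides of (1) gives
$$\mathcal L(x,q_{x'})\le\mathcal L(x,q_x)+a+\varepsilon\,|\bar y(x')-\bar y(x)|.$$
Take expectations and use (6) for both VAEs:
$$\Delta'\le\Delta+a+\varepsilon\big(\sqrt{2d+4\Delta'}+\sqrt{2d+4\Delta}\big).$$
Since $2\varepsilon\sqrt{\Delta'}\le\Delta'/2+2\varepsilon^2$ and $\gamma\le1$, we obtain $1+\Delta'\le C\gamma d$.

Let $Y=Y_X$ and $Y'=Y_{X+\delta(X)}$ be conditionally independent given $X$. Each forms a $C\gamma$-good pair with $X$. With $U=Y-m(X)$ and $U'=Y'-m(X)$,
$$|Y'-c|^2-D_c^2=|U'|^2-v_*-2\langle U',c-m\rangle.$$
The vector $c-m$ is either $U$ or $\mathbb E[U\mid X]$. In both cases Jensen's inequality gives $\mathbb E\langle U',c-m\rangle_-\le\mathbb E\langle U',U\rangle_-$. By Lemmas 1 and 3,
$$\mathbb E\big(|Y'-c|^2-D_c^2\big)_+\le C\gamma^{1/10}d.$$
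The theorem follows because $(u-w)_+\le\sqrt{(u^2-w^2)_+}$ for $u,w\ge0$. ∎

## E The Critical Radius

*Proof of Theorem 1.* Let $\gamma=(1+\Delta)/d$, $U=Y_X-m$ and $V=\bar y-m$. Since $\mathbb E[|U|^2\mid X]=v+|V|^2$, Lemma 1 gives
$$\mathbb E\big|v+|V|^2-v_*\big|\le C\gamma^{1/4}d.\tag{16}$$
For small $\gamma$, Markov's inequality gives part 3 outside a set of probability $\alpha/3$.

For $c=\bar y(X)$ we have $D_c^2=v_*+|V|^2$, and we put $r_0=r_{\rm crit}$. For $c=Y_X$ we have $D_c^2=v_*+|U|^2$, and we put $r_0=\sqrt{2v_*}$. By (16) in the first case and Lemma 1 in the second,
$$\mathbb E|D_c-r_0(X)|\le C\gamma^{1/8}\sqrt d.\tag{17}$$

**Part 1.** Let $\theta\in(0,1]$, suppose $\gamma\le\theta^{23}$, and take the attack of Theorem 2. Put $\varepsilon=\theta^{-4}\gamma\sqrt d$. Let $E$ be the event that
$$|X'-X|\ge\varepsilon\qquad\text{or}\qquad|Y_{X'}-c|\le r_0(X)-\eta\sqrt d.$$
By Theorem 2, (17) and Markov's inequality, $\mathbb P(E)\le C\theta/\eta$. Fix $\theta$ so that this is at most $\alpha/6$.

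Suppose $R^r(x)>\varepsilon$ for some $r\le r_0(x)-\eta\sqrt d$. Conditioning on $X'$ then shows that $\mathbb P(E\mid X=x)\ge1/2$. The set of such $x$ therefore has probability at most $\alpha/3$.

**Part 2.** Let $\tau\in(0,1/3]$ and $\varepsilon=\tau\sqrt d$. Suppose that $1+\Delta$ and the amortization gap are both at most $\tau d$. Consider the Borel set of pairs $(x,\delta)$ with $|\delta|\le\varepsilon$ and
$$\mathbb P\big(|Y_{x+\delta}-c|\le r_0(x)+\eta\sqrt d\big)\le\tfrac12.$$
Let $\Gamma$ be its projection onto $x$. By the Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1), $\Gamma$ admits a universally measurable choice of such a $\delta(x)$. Setting $\delta=0$ off $\Gamma$ and on a suitable null set makes this choice Borel.

Condition (1) holds with $a=\tau d$. Theorem 3 and (17) give
$$\tfrac12\rho(\Gamma)\,\eta\sqrt d\le\mathbb E\big(|Y_{X+\delta(X)}-c|-r_0(X)\big)_+\le C\tau^{1/20}\sqrt d.$$
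Fix $\tau$ so that $\rho(\Gamma)\le\alpha/3$. Every $x\notin\Gamma$ has $R^r(x)\ge\tau\sqrt d$ for all $r\ge r_0(x)+\eta\sqrt d$.

Taking $C(K,\eta,\alpha)$ large enough for all three parts completes the proof. ∎

## F Stable Deterministic Encoders

*Proof of Theorem 4.* Constants in this proof are universal. The product of the blockwise optimal measures satisfies (3), so $\mathcal L_*=\sum_i\mathcal L_i$. We encode each block separately, using the Poisson functional representation of Li and El Gamal (2018). The loss estimate below is theirs, and we add an estimate of stability.

**The encoder.** Fix block $i$, of dimension $k\le b$, and use the notation of Section 2.2 for this block. Let $f_x=dq_x^*/d\nu_*$. Let $T_1<T_2<\cdots$ be a unit-rate Poisson process with i.i.d. marks $y_j\sim\nu_*$. Encode $x$ as
$$j(x)=\arg\min_j\;T_j/f_x(y_j),$$
breaking ties by index, and decode it as $y(x)=y_{j(x)}$. The minimum exists because $f_x$ is positive and bounded.

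For fixed $x$, the points $(T_j/f_x(y_j),y_j)$ form a Poisson process with intensity $dt\,q^*_x(dy)$. List them as $(\tau_l,\zeta_l)$ with $\tau_1<\tau_2<\cdots$. Then $y(x)=\zeta_1\sim q_x^*$. Averaged over the process, the distortion therefore equals that of the optimal VAE.

**The loss.** Given $(\tau_1,\zeta_1)$, the expected number of $T_j$ below $\tau_1f_x(\zeta_1)$ is at most $\tau_1f_x(\zeta_1)$. Hence $\mathbb E[j(x)\mid\zeta_1]\le1+f_x(\zeta_1)$. Since $\log(1+f)\le\log f+1/f$ and $\mathbb E[1/f_x(\zeta_1)]=1$,
$$\mathbb E\log j(X)\le I+1,\qquad\text{where }I=\mathbb E\,\mathrm{KL}(q_X^*\|\nu_*)\le\mathcal L_i.$$
Take the prior $p(j)\propto j^{-1-1/(1+\mathcal L_i)}$, whose normalizing constant is at most $2+\mathcal L_i$. Then
$$\mathbb E[-\log p(j(X))]\le I+2+\log(2+\mathcal L_i).$$
So the excess loss of the block has mean at most $2+\log(2+\mathcal L_i)$.

**Stability.** Let $L\ge32b$ and $a_l=|\zeta_l-\zeta_1|$. As a function of $y$, the ratio $f_{x+\delta}(y)/f_x(y)$ is proportional to $e^{\langle\delta,y\rangle}$. So if the point $l\ge2$ is selected at $x+\delta$, then $\tau_l\le\tau_1e^{|\delta|a_l}$. It follows that either $a_l\le L|\delta|$ or $\tau_l\le\tau_1e^{a_l^2/L}$. For every $\delta$, therefore,
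$$|y(x+\delta)-y(x)|^2\le L^2|\delta|^2+H_i(x),\qquad H_i(x)=\sum_{l\ge2}a_l^2\,\mathbf 1\{\tau_l\le\tau_1e^{a_l^2/L}\}.\tag{18}$$

Let $A=|Y_*-Y_*'|$ for two conditionally independent samples from $q_X^*$. By the Cauchy–Schwarz inequality and (4),
$$\mathbb Ee^{A^2/16}\le\mathbb Ee^{|X-Y_*|^2/4}\le2^{k/2}.$$
Jensen's inequality then gives $\mathbb Ee^{A^2/(16k)}\le\sqrt2$. Given $(\tau_1,\zeta_1)$, the remaining points form a Poisson process on $(\tau_1,\infty)$, and $\mathbb E\tau_1=1$. Hence
$$\mathbb EH_i(X)=\mathbb E\big[A^2(e^{A^2/L}-1)\big]\le L^{-1}\,\mathbb E\big[A^4e^{A^2/(32k)}\big]\le Ck^2/L.$$

**Combining the blocks.** Use an independent process for each block, and let $H=\sum_iH_i$, so that $\mathbb EH\le Cbd/L$. Both $\Delta$ and $H$ are nonnegative. By Markov's inequality, some realization of the processes makes both $\Delta$ and $\mathbb E_XH(X)$ at most three times their means. Fix such a realization, which satisfies the claimed bound on $\Delta$.

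Take $L=C'b/(\alpha\eta^2)$ with $C'$ large. Then $H(x)\le\eta^2d/2$ outside a set of probability $\alpha$. For such $x$, summing (18) over the blocks gives
$$|y(x+\delta)-y(x)|\le\eta\sqrt d\qquad\text{whenever }|\delta|\le\eta\sqrt{d/2}\,/L.$$
This is the claimed margin. ∎
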